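# Agnostic Learning without Fourier Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two notions of polynomial approximation that underlie learning under the uniform and Gaussian distributions. Approximation in $L^1$ governs the complexity of agnostic learning. Approximation in $L^2$, that is, Fourier or Hermite concentration, is the property that is usually proved. The two degrees are known to be quadratically related, and we ask whether they are of the same order. We show that they are polynomially far apart. For an absolute constant $c>0$, we construct Boolean functions that have $L^1$ error $o(1)$ at degree $D$, but only $o(1)$ spectral weight up to degree $D^{1+c}$. This yields a class that $L^1$ regression learns agnostically with $M$ features, while no choice of $2^{(\log M)^{1+\Omega(1)}}$ features gives nontrivial squared loss. The separation extends to $L^p$ for all $1\le p<2$. In this range, it answers in the negative a question of Eskenazis and Ivanisvili on dimension-free Bernstein–Markov inequalities.

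## 1 Introduction

Many learning algorithms for structured distributions fit a low-degree polynomial to the data. The approach goes back to Linial, Mansour and Nisan [LMN93], who showed that a Boolean function is learnable when its Fourier spectrum is concentrated on low degrees. Kalai, Klivans, Mansour and Servedio [KKMS08] extended it to arbitrary label noise by minimizing absolute loss instead of squared loss. We recall their model. Throughout, $\mu$ is either the uniform distribution on $\{\pm1\}$ or $N(0,1)$.

**Definition 1.1 (Agnostic Learning).** Let $\mathcal C$ be a class of $\{\pm1\}$-valued functions of $d$ variables. The learner receives i.i.d. examples $(x,y)$, where $x\sim\mu^d$ and $y\in\{\pm1\}$ is arbitrary. It must output a hypothesis with error at most $\mathrm{opt}+\epsilon$, where $\mathrm{opt}=\inf_{f\in\mathcal C}\Pr[f(x)\ne y]$.

Suppose every $f\in\mathcal C$ is $\epsilon$-close in $L^1$ to a polynomial of degree $D$. Then $L^1$ regression achieves error $\mathrm{opt}+O(\epsilon)$ in time $\mathrm{poly}(d^D,1/\epsilon)$ [KKMS08, DKPZ21]. Conversely, lower bounds on the $L^1$ degree of a function give Statistical Query (SQ) lower bounds for the class of its embeddings into high dimension [DFT+15, DKPZ21].

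The $L^1$ degree is difficult to compute. Upper bounds are therefore usually derived from spectral concentration or noise stability [KOS04, KKMS08, KOS08]. This raises a basic question.

> *If a Boolean function is well approximated in $L^1$ at degree $D$, must its spectrum be concentrated on degrees $O(D)$, or at least $D^{1+o(1)}$?*

A positive answer would mean that, up to the dependence on $\epsilon$, the degree needed for agnostic learning can be read off the spectrum. The known general bound is quadratic in $D$ [DKPZ21]. In Gaussian space, a linear bound would follow from the case $p=1$ of the inequality
$$\|\nabla P\|_p\le C_p\sqrt{\deg P}\,\|P\|_p. \tag{1}$$
Eskenazis and Ivanisvili [EI20a] asked whether (1) holds with a constant independent of the dimension.

### 1.1 Our Results

We answer the question in the negative. All results hold for both choices of $\mu$ unless stated otherwise.

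**Theorem 1.1 (Main Result).** *For every $p\in[1,2)$ there is $c>0$ such that the following holds for all large $D$. There are a $\{\pm1\}$-valued function $f$ of $\mathrm{poly}(D)$ variables and multilinear polynomials $P,H$ such that*

1. *$\deg P\le D$ and $\|f-P\|_p\le D^{-c}$;*
2. *every monomial of $H$ has degree greater than $D^{1+c}$, and $\|f-H\|_2\le D^{-c}$.*

*In particular, $\|f-Q\|_2^2\ge1-D^{-2c}$ for every polynomial $Q$ of degree at most $D^{1+c}$.*

To our knowledge, no unbounded gap was previously known between the degree for $L^1$ error $o(1)$ and the degree for constant $L^2$ error.

The failure of squared loss is not specific to polynomial features.

**Theorem 1.2 (Absolute versus Squared Loss).** *There is $c>0$ such that, for all large $D$, some finite class $\mathcal C$ of Boolean functions of $\mathrm{poly}(D)$ variables has the following properties.*

1. *$L^1$ regression agnostically learns $\mathcal C$ to error $\mathrm{opt}+O(D^{-c})$ in time $2^{O(D\log D)}$.*
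2. *For every subspace $V\subseteq L^2$ of dimension at most $2^{D^{1+c}/2}$, a uniformly random $f\in\mathcal C$ satisfies $\mathbf E_f\min_{Q\in V}\|f-Q\|_2^2\ge1-O(D^{-2c})$.*

The second item applies to random features, and to kernel ridge regression with that many samples, even with noiseless labels. It concerns the squared loss of the predictor, and makes no claim about the predictor's sign.

**Theorem 1.3 (Failure of the Bernstein–Markov Inequality).** *Let $\mu=N(0,1)$. For every $p\in[1,2)$ there is $c>0$ such that, for all large $D$, some nonzero polynomial $P$ of degree at most $D$ satisfies $\|\nabla P\|_p\ge\frac18D^{(1+c)/2}\|P\|_p$.*

Our constant $c$ is small. We show that the largest gap between the $L^1$ and $L^2$ degrees is polynomial, but we do not determine its exponent, which lies in $(1,2]$.

### 1.2 Related Work

**Direct $L^1$ Approximation.** Working in $L^1$ is known to improve the dependence on the accuracy. Gaussian halfspaces have $L^1$ error $\epsilon$ at degree $O(1/\epsilon^2)$ [DKN10], whereas $L^2$ error $\epsilon$ needs degree of order $1/\epsilon^4$. Feldman, Kothari and Vondrák [FKV17] obtain $L^1$ approximations from noise stability. Pesenti, Slot and Wiedmer [PSW26] obtain degree $\tilde O(\Gamma^2/\epsilon^2)$ for sets of Gaussian surface area $\Gamma$. At constant accuracy, these bounds have the same order as the $L^2$ bounds.

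**Lower Bounds for Agnostic Learning.** Dachman-Soled, Feldman, Tan, Wan and Wimmer [DFT+15] express the $L^1$ degree through correlation with *resilient* functions, which are bounded and orthogonal to all low-degree polynomials. They convert small low-degree weight into such a correlation when the weight is at least exponentially small in the degree. See [HSSV22] for the Gaussian setting. Diakonikolas, Kane, Pittas and Zarifis [DKPZ21] give a general lower bound through noise sensitivity, with a quadratic loss. Theorem 1.1 shows that some polynomial loss is necessary. Our function has weight $o(1)$ up to degree $D^{1+c}$, yet it has correlation $o(1)$ with every function that is resilient to degree $D$.

**Polynomial Inequalities.** Inequality (1) holds in one dimension by a theorem of Freud, and in all dimensions for $p=2$. Eskenazis and Ivanisvili [EI20a, EI20b] prove dimension-free versions with larger exponents by extending the noise operator to complex parameters. We also use a complex noise parameter, in our case to construct approximations. Amplifying a constant gap by recursive composition is a standard idea, as in [NS94]. The difficulty here is to stop the approximation error from growing with the depth.

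### 1.3 Notation

Norms are taken under the product measure, and $\|\nabla P\|_p$ is the $L^p$ norm of the Euclidean length of $\nabla P$. The monomials $x_T=\prod_{l\in T}x_l$ are orthonormal. The *weight* of a function on a set of degrees is the sum of its squared Fourier or Hermite coefficients of those degrees. We write $\mathrm i=\sqrt{-1}$, let $\mathbb D$ be the closed complex unit disc, and set $\mathrm{sign}(0)=1$. Constants in $O(\cdot)$ may depend on $p$.

## 2 The Quadratic Baseline

We first record how large the gap can be. Up to logarithmic factors, the Gaussian case is due to [DKPZ21]. A short proof appears in Appendix B.

**Proposition 2.1.** *Let $f$ be $\{\pm1\}$-valued, and suppose $\|f-P\|_1\le\epsilon$ for a polynomial $P$ of degree at most $D$, where $D\ge1$ and $0<\epsilon\le1$. Then $f$ has weight at most $7\epsilon$ on degrees greater than $D^2/\epsilon$.*

A constant gap already appears in one dimension, and it motivates our construction. For a Gaussian $G$ and large $\omega$, the spectrum of $e^{\mathrm i\omega G}$ is concentrated near degree $\omega^2$. This function is the square of $e^{\mathrm i\omega G/2}$, which has an $L^2$ approximation of degree about $\omega^2/4$. Squaring that approximation gives an $L^1$ approximation of degree about $\omega^2/2$. We will gain such a factor at every level of a recursion.

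## 3 A Recursive Polynomial with High-Degree Spectrum

Fix $p\in[1,2)$ and a large integer $m$ depending only on $p$. Set
$$\kappa=\frac{2-p}{p},\qquad n=m^3,\qquad b=m^{-2},\qquad \theta=\sqrt{\frac b{1-b}}.$$
Then $0<\kappa\le1$, $nb=m$, $\theta^2\le2/m^2$ and $n\theta^2\le m+1$.

**Definition 3.1 (Recursive Polynomial).** For $u\in\mathbb C^n$ and $a\in\mathbb C^4$, let
$$E_\pm(u)=(1-b)^{n/2}\prod_{l=1}^n(1\pm\mathrm i\theta u_l),$$
$$g(u,a)=\frac{a_1+a_2}{\sqrt2}\cdot\frac{E_+(u)+E_-(u)}2+\frac{a_3+a_4}{\sqrt2}\cdot\frac{E_+(u)-E_-(u)}{2\mathrm i}.$$
For a function $F$, write $g[F]$ for $g$ applied to $n+4$ copies of $F$ on disjoint sets of variables. Define $E_\pm[F]$ in the same way. Set $f_0(x)=x_1$ and $f_{j+1}=g[f_j]$.

The product $E_+$ is a multilinear substitute for $e^{\mathrm i\sqrt mG}$. The inputs $a_1,\dots,a_4$ make the output real and centered.

The polynomial $g$ is multilinear, has real coefficients, and has no constant term. Each $u_T$ occurs in two of its monomials, whose squared coefficients sum to $b^{|T|}(1-b)^{n-|T|}$. Hence its weights have generating function
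$$S(z)=z(1-b+bz)^n.$$
If $F,F'$ are complex polynomials of mean zero on the same variables, independence gives
$$\mathbf E\,g[F]=0,\qquad \mathbf E\big[g[F]\,g[F']\big]=S(\mathbf E[FF']),\qquad \mathbf E|g[F]|^2=S(\mathbf E|F|^2). \tag{2}$$

It follows that the degree of a random monomial of $f_h$, sampled by weight, is the population of a branching process with mean offspring $m+1$. This gives the following lemma, proved in Appendix C.

**Lemma 3.1 (Moments and Spectrum).** *For all $h$, we have $\mathbf Ef_h=0$, $\mathbf Ef_h^2=1$ and $\mathbf Ef_h^4\le4$. For $0\le k\le h$, the weight of $f_h$ on degrees at most $(m+1)^{h-k}/2$ is at most $2^{-k}$.*

## 4 Low-Degree Approximation in $L^p$

In this section we show that the $L^p$ degree of $f_h$ grows at a strictly smaller exponential rate.

**Proposition 4.1.** *Let $\lambda=(1-\kappa/10)m$. For all integers $h,K\ge1$, there is a real multilinear polynomial $P$ of degree at most $K$ with $\|f_h-P\|_p=O(\lambda^h/K)$.*

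Approximating each level separately would amplify the errors made near the leaves. Instead, we deform $f_h$ analytically in a parameter $\zeta$ and truncate only once, at the end.

**Definition 4.1 (Deformation).** Let $\beta=\kappa/100$, and define
$$q(A)=e^{\kappa m(1-A^2)/8},\qquad w(A)=q(A)\,\frac{e^{-\beta m(1-A)}}{(1+\beta m(1-A))^6},\qquad \Psi(A)=w(A)S(A).$$
For $\zeta\in\mathbb D$, set $A_0=\zeta$, $F_0=\zeta x_1$, and
$$A_{j+1}=\Psi(A_j),\qquad F_{j+1}=w(A_j)\,g[F_j].$$

The factor $q$ lowers $\Psi'(1)$ below $m$, which produces the saving in degree. It is exponentially large on part of the unit circle. We will see that the gap between the $L^p$ and $L^2$ norms of $E_\pm[F_j]$ cancels this growth. The other factors of $w$ damp $F_{j+1}$ when $A_j$ is far from $1$. For $A\in\mathbb D$ and $y=|1-A|$, we have $\mathrm{Re}(1-A)\ge y^2/2$, and so
$$|w(A)|\le|q(A)|\,e^{-\beta my^2/2}\,(1+\beta^2m^2y^2)^{-3}. \tag{3}$$

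The next lemma describes the scalar recursion. Its proof is in Appendix D.

**Lemma 4.1 (Scalar Dynamics).** *There are $c_0,c_1\in(0,1)$, depending only on $\kappa$, such that the following holds for all large $m$. For $A\in\mathbb D$ and $y=|1-A|$:*

1. *$|\Psi(A)|\le(1+\beta^2m^2y^2)^{-3}$;*
2. *$|1-\Psi(A)|\le\lambda y$ if $y\le c_0/m$;*
3. *$|1-\Psi(A)|\ge c_1\min\{1,my\}$.*

In particular, every $A_j$ lies in $\mathbb D$, so the deformation is well defined. By (2) and induction, $\mathbf EF_j=0$ and $\mathbf E[F_jf_j]=A_j$. Write
$$y_j=|1-A_j|,\qquad v_j=\|F_j-A_jf_j\|_2^2,$$
so that $\mathbf E|F_j|^2=|A_j|^2+v_j$. The following estimate is where $p<2$ is used.

**Lemma 4.2 (Gain from One Factor).** *Omitting the index $j$,*
$$\log\|1\pm\mathrm i\theta F\|_p\le\frac{\theta^2}2\Big(|A|^2-\frac\kappa2(\mathrm{Im}\,A)^2+3v+2\theta^2\Big).$$

*Proof.* Every $z\in\mathbb C$ satisfies
$$|1+z|=1+\mathrm{Re}\,z+\tfrac12|z|^2-\tfrac12(|1+z|-1)^2. \tag{4}$$
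Since $\big||1+z|-1\big|\le|z|$, this implies $\big||1+z|-1-\mathrm{Re}\,z\big|\le|z|^2/2$.

Let $Z=\pm\mathrm i\theta F$ and $R=\theta^{-1}\big\||1+Z|-1\big\|_2$. Replacing $F$ by $Af$ changes $R$ by at most $\sqrt v$. We apply the last inequality to $z=\pm\mathrm i\theta Af$ and use $\|f^2\|_2\le2$. This gives $R\ge|\mathrm{Im}\,A|-\theta-\sqrt v$, and hence
$$R^2\ge\tfrac12(\mathrm{Im}\,A)^2-2\theta^2-2v.$$
Because $\mathbf EZ=0$, identity (4) now yields
$$\log\|1+Z\|_1\le\frac{\theta^2}2\Big(|A|^2-\frac12(\mathrm{Im}\,A)^2+3v+2\theta^2\Big).$$
We also have $\log\|1+Z\|_2\le\frac{\theta^2}2(|A|^2+v)$. The claim follows from Hölder's inequality $\|\cdot\|_p\le\|\cdot\|_1^\kappa\|\cdot\|_2^{1-\kappa}$. ∎

Call $F_j$ *coherent* if $v_j\le\beta y_j^2/6$, and *negligible* if $\|F_j\|_p\le m^{-2}$. In either case $\|F_j\|_p\le2$. Our main technical lemma shows that one of the two always holds.

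**Lemma 4.3 (Dichotomy).** *For all large $m$, all $\zeta\in\mathbb D$ and all $j$:*

1. *if $F_j$ is coherent and $y_j\le m^{-1/2}$, then $F_{j+1}$ is coherent;*
2. *if $F_j$ is coherent and $y_j>m^{-1/2}$, then $F_{j+1}$ is negligible;*
3. *if $F_j$ is negligible, then so is $F_{j+1}$.*

*Proof.* We omit the index $j$.

**Case 1: Near $1$.** Let $\rho=|A|^2+v$. Both $|A|^2$ and $|1-b+bA|^2$ are at least $1/2$, and $v\le y^2$. Moreover,
$$1-b+b\rho=|1-b+bA|^2+b(1-b)y^2+bv.$$
Since $my^2\le1$, we obtain
$$\frac{S(\rho)}{|S(A)|^2}\le(1+2y^2)(1+4by^2)^n\le e^{5my^2}\le1+e^5my^2.$$
By (2), $v_{j+1}=|w(A)|^2\big(S(\rho)-|S(A)|^2\big)\le e^5my^2|\Psi(A)|^2$. Items 1 and 3 of Lemma 4.1 give
$$v_{j+1}\le\frac{e^5}m\cdot\frac{m^2y^2}{1+\beta^2m^2y^2}\le\frac{e^5}{\beta^2m}\min\{1,my\}^2\le\frac{e^5}{\beta^2c_1^2m}\,y_{j+1}^2.$$
For large $m$, this is at most $\beta y_{j+1}^2/6$.

For the remaining cases, independence and the triangle inequality give
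$$\|g[F]\|_p\le3\|F\|_p\max_\pm\|E_\pm[F]\|_p,\qquad \|E_\pm[F]\|_p\le e^{-m/2}\|1\pm\mathrm i\theta F\|_p^n. \tag{5}$$

**Case 2: Far from $1$.** Let $B=|A|^2-\frac\kappa2(\mathrm{Im}\,A)^2$, which lies in $[0,1]$. Lemma 4.2 and coherence imply
$$\log\|E_\pm[F]\|_p\le\frac m2(B-1)+3mv+1\le\frac m2(B-1)+\frac{\beta my^2}2+1.$$
Since $\mathrm{Re}(A^2)=|A|^2-2(\mathrm{Im}\,A)^2$, we have the cancellation
$$\frac m2(B-1)+\log|q(A)|=-m\Big(\frac12-\frac\kappa8\Big)(1-|A|^2)\le0.$$
Combining these bounds with (3) and (5) gives
$$\|F_{j+1}\|_p\le6e\,(\beta^2m^2y^2)^{-3}\le6e\,\beta^{-6}m^{-3}\le m^{-2}.$$

**Case 3: Negligible Inputs.** Here $\|1\pm\mathrm i\theta F\|_p^n\le(1+2m^{-3})^n\le e^2$, and $|w(A)|\le e^{m/4}$. By (5), $\|F_{j+1}\|_p\le3e^{2-m/4}m^{-2}\le m^{-2}$. ∎

*Proof of Proposition 4.1.* Since $v_0=0$, Lemma 4.3 gives $\|F_h(\zeta)\|_p\le2$ for all $\zeta\in\mathbb D$. We claim that
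$$\|F_h(\zeta)-f_h\|_p\le(3m/c_0)\,\lambda^h|1-\zeta|. \tag{6}$$
If $\lambda^h|1-\zeta|>c_0/m$, this follows from the triangle inequality. Otherwise, item 2 of Lemma 4.1 gives $y_j\le\lambda^j|1-\zeta|\le c_0/m$ for all $j\le h$. Then $F_h$ is coherent by item 1 of Lemma 4.3. Hence $\|F_h-f_h\|_2^2=y_h^2+v_h\le2y_h^2$, which proves (6).

Next, $F_h$ has the form
$$F_h(\zeta)=\sum_T\zeta^{|T|}c_T(\zeta)\,x_T,$$
where each $c_T$ is continuous on $\mathbb D$ and holomorphic in its interior. Indeed, $F_0$ has this form. The form is preserved by linear combinations, by products on disjoint variables, and by multiplication by $w(A_j(\zeta))$.

Let $J_K$ be the Jackson kernel of Fact A.1, and define
$$P=\mathrm{Re}\int_{-\pi}^{\pi}F_h(e^{\mathrm it})\,J_K(t)\,dt.$$
If $|T|>K$, then $e^{\mathrm i|T|t}c_T(e^{\mathrm it})J_K(t)$ has only positive frequencies and integrates to zero. Thus $\deg P\le K$. By Minkowski's inequality and (6),
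$$\|P-f_h\|_p\le\frac{3m}{c_0}\lambda^h\int_{-\pi}^\pi|t|J_K(t)\,dt=O(\lambda^h/K).\qquad∎$$

## 5 Boolean Functions and Consequences for Learning

We make $f_h$ Boolean by taking the sign of a sum of independent copies. We approximate this sign by a *multilinear* polynomial in the copies, so that the $L^p$ errors enter only through products of independent factors. The following lemma is proved in Appendix E.

**Lemma 5.1 (Rounding).** *Let $\epsilon\in(0,1/2)$ and $r=\lceil\epsilon^{-40}\rceil$. Let $Z_1,\dots,Z_r$ be i.i.d. real random variables with mean $0$, variance $1$ and fourth moment at most $4$. There is a real multilinear polynomial $Y$ such that*

1. *$\|\mathrm{sign}(\sum_lZ_l)-Y(Z)\|_2=O(\epsilon)$ and $|\mathbf EY(Z)|=O(\epsilon)$;*
2. *if $(Z_l,Z_l')$ are independent real pairs with $\|Z_l-Z'_l\|_p\le\epsilon^5/r$, then $\|Y(Z)-Y(Z')\|_p=O(\epsilon)$.*

*Proof of Theorem 1.1.* Since $\lambda<m+1$, we can fix $\tau\in(0,1/4)$ with
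$$2^{85\tau}\lambda<(m+1)^{1-2\tau}. \tag{7}$$
For large $h$, let $\epsilon=2^{-\tau h}$. Let $Z_1,\dots,Z_r$ be copies of $f_h$ on disjoint variables, and set $f=\mathrm{sign}(\sum_lZ_l)$. Let $Y$ be given by Lemma 5.1.

By Proposition 4.1, each $Z_l$ has a multilinear approximation $Z_l'$, on the same variables, with $L^p$ error at most $\epsilon^5/r$ and degree $O(\lambda^hr/\epsilon^5)$. Thus $P=Y(Z')$ is multilinear and satisfies
$$\|f-P\|_p=O(\epsilon),\qquad \deg P=O(\lambda^hr^2/\epsilon^5)=O\big((2^{85\tau}\lambda)^h\big).$$

Let $k=\lceil2\tau h\rceil$ and $K=(m+1)^{h-k}/2$. Expand $Y(Z)=\sum_{I\subseteq[r]}\hat Y(I)\prod_{l\in I}Z_l$. By Lemma 5.1, $\sum_I\hat Y(I)^2=O(1)$ and $|\hat Y(\emptyset)|=O(\epsilon)$. Since $f_h$ has no constant term, different sets $I$ contribute disjoint sets of monomials. For $I\neq\emptyset$, the weight of $\prod_{l\in I}Z_l$ on degrees at most $K$ is bounded by that of a single factor. By Lemma 3.1, this is at most $2^{-k}\le\epsilon^2$. Let $H$ be the part of $Y(Z)$ of degree greater than $K$. Then $\|f-H\|_2=O(\epsilon)$.

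Given $D$, choose the largest $h$ for which our bound on $\deg P$ is at most $D$. Then $D=\Theta((2^{85\tau}\lambda)^h)$ and $K=\Omega((m+1)^{(1-2\tau)h})$. By (7), there is $c>0$ such that, for large $D$, we have $K\ge D^{1+c}$ and both errors are at most $D^{-c}$. The number of variables is $r(n+4)^h=\mathrm{poly}(D)$.

Finally, $H$ is orthogonal to all polynomials of degree at most $D^{1+c}$. So the projection of $f$ onto these polynomials has norm at most $\|f-H\|_2\le D^{-c}$. ∎

Theorem 1.2 follows by embedding $f$ into twice as many variables and applying a standard dimension argument [KMS20, Hsu21]. Theorem 1.3 follows because $P$ inherits the noise sensitivity of $f$. Both proofs are in Appendix E.

## 6 Conclusion

We have shown that the $L^1$ and $L^2$ approximate degrees of Boolean functions are polynomially separated under the uniform and Gaussian distributions. Spectral concentration therefore does not determine the degree needed for agnostic learning by polynomial regression.

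Several questions remain. Can the gap be quadratic, matching Proposition 2.1? Does a polynomial gap hold for sandwiching polynomials? Does a commonly studied concept class exhibit such a gap? The last would give a faster agnostic learner for that class.

## Appendix

Appendix A lists the classical facts we use. Appendices B to E contain the proofs omitted from Sections 2 to 5.

### A Useful Facts

**Fact A.1 (Jackson Kernel [DL93]).** For every integer $K\ge1$, there is a nonnegative trigonometric polynomial $J_K$ of degree at most $K$ with $\int_{-\pi}^\pi J_K=1$ and $\int_{-\pi}^\pi|t|J_K(t)\,dt=O(1/K)$.

**Fact A.2 (Markov's Inequality [DL93]).** A real polynomial $R$ of degree at most $D$ satisfies $\max_{[-1,1]}|R'|\le D^2\max_{[-1,1]}|R|$.

**Fact A.3 (Berry–Esseen).** Let $Z_1,\dots,Z_r$ be i.i.d. with mean $0$ and variance $1$. The distribution function of $r^{-1/2}\sum_lZ_l$ is uniformly within $O(\mathbf E|Z_1|^3/\sqrt r)$ of that of $N(0,1)$.

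### B Omitted Proof from Section 2

*Proof of Proposition 2.1.* For $z\in[-1,1]$, the noise operator $T_z$ multiplies the degree-$k$ component by $z^k$ and is a contraction on $L^1$. Hence $R(z)=\mathbf E[f\,T_zP]$ is a polynomial of degree at most $D$. On $[-1,1]$, it is bounded by $2$ and lies within $\epsilon$ of $\mathbf E[f\,T_zf]$. With $t=\epsilon/D^2$, Fact A.2 gives
$$1-\mathbf E[f\,T_{1-t}f]\le2\epsilon+2tD^2=4\epsilon.$$
The left side is at least $1-1/e$ times the weight of $f$ on degrees greater than $1/t$. ∎

### C Omitted Proof from Section 3

*Proof of Lemma 3.1.* The first two moments follow from (2). We bound the fourth by induction, starting from $\mathbf Ef_0^4\le3$.

Conditioned on the real inputs $u$, we have $g=\sum_{l=1}^4s_la_l$, where $\sum_l s_l^2=|E_+(u)|^2$ and each $s_l^2\le|E_+(u)|^2/2$. Thus
$$\mathbf E_a\,g^4=3\Big(\sum_l s_l^2\Big)^2+(\mathbf Ef_j^4-3)\sum_l s_l^4\le\tfrac72|E_+(u)|^4.$$
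For large $m$,
$$\mathbf E|E_+(u)|^4\le\Big(\frac{1+2\theta^2+4\theta^4}{(1+\theta^2)^2}\Big)^n\le e^{3n\theta^4}\le e^{12/m}\le\tfrac87.$$
Hence $\mathbf Ef_{j+1}^4\le4$.

The weights of $f_h$ have generating function $\mathbf E[f_h(zx)f_h(x)]$. By (2), this is the $h$-fold iterate $S^{\circ h}(z)$. So the weight at degree $l$ equals $\Pr[X_h=l]$, where $(X_j)$ is a Galton–Watson process with $X_0=1$ and offspring distribution $1+\mathrm{Bin}(n,b)$.

The offspring distribution has mean $m+1$ and variance at most $m$. Therefore $\mathbf EX_j=(m+1)^j$ and $\mathrm{Var}\,X_j\le(m+1)^{2j-1}$. Chebyshev's inequality gives $\Pr[X_j\le(m+1)^j/2]\le4/(m+1)\le1/2$. Since $X_h$ is a sum of $X_k$ independent copies of $X_{h-k}$,
$$\Pr\big[X_h\le(m+1)^{h-k}/2\big]\le\mathbf E\,2^{-X_k}=S^{\circ k}(1/2)\le2^{-k}.$$
The last step uses $S(z)\le ze^{-m/2}\le z/2$ on $[0,1/2]$. ∎

### D Omitted Proof from Section 4

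*Proof of Lemma 4.1.* For $A=e^{\mathrm it}$, we have $|1-b+bA|^2=1-2b(1-b)(1-\cos t)$. Hence
$$|S(A)|\le e^{-m(1-b)(1-\cos t)},\qquad |q(A)|=e^{\kappa m(1-\cos2t)/8}\le e^{m(1-\cos t)/2}.$$
So $|qS|\le1$ on the unit circle, and by the maximum principle on all of $\mathbb D$. Item 1 follows from (3).

On the complex disc $|A-1|\le1/m$, the function $\Psi$ is holomorphic and
$$|\Psi|\le2e\cdot e^{3/8}\cdot e^\beta(1-\beta)^{-6}<10.$$
Also $\Psi(1)=1$ and
$$\Psi'(1)=m+1-\kappa m/4+7\beta m=(1-0.18\kappa)m+1.$$
Set $c_0=\kappa/400$. For $y\le c_0/m$, Cauchy's estimates give
$$|\Psi(A)-1-\Psi'(1)(A-1)|\le10\sum_{k\ge2}(my)^k\le20m^2y^2\le0.05\,\kappa my.$$
For $m\ge34/\kappa$, it follows that $my/2\le|1-\Psi(A)|\le\lambda y$. This proves item 2.

Let $c_1=1-(1+\beta^2c_0^2)^{-3}$, which is less than $1/2$. For $y\le c_0/m$, item 3 follows from the lower bound just proved. For $y>c_0/m$, item 1 gives $|1-\Psi(A)|\ge1-|\Psi(A)|\ge c_1$. ∎

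### E Omitted Proofs from Section 5

#### E.1 Proof of Lemma 5.1

Let $G=r^{-1/2}\sum_lZ_l$. Choose an $\epsilon^{-2}$-Lipschitz function $\varphi:\mathbb R\to[-1,1]$ of period $4/\epsilon$ that equals $\mathrm{sign}(u)$ for $\epsilon^2\le|u|\le1/\epsilon$. Convolve it with the Jackson kernel of degree $L=\lceil\epsilon^{-4}\rceil$, rescaled to this period. The result is a real function
$$\tilde\varphi(u)=\sum_{|k|\le L}\gamma_ke^{\mathrm it_ku},\qquad |\gamma_k|\le1,\quad |t_k|=O(\epsilon^{-3}),\quad \sup|\varphi-\tilde\varphi|=O(\epsilon).$$
Chebyshev's inequality gives $\Pr[|G|>1/\epsilon]\le\epsilon^2$. Since $\mathbf E|Z_1|^3\le2$, Fact A.3 gives $\Pr[|G|<\epsilon^2]=O(\epsilon^2)$ and $|\mathbf E\,\mathrm{sign}(G)|=O(\epsilon)$. In particular, $\|\mathrm{sign}(G)-\tilde\varphi(G)\|_2=O(\epsilon)$.

For real $t$, put $\alpha=t/\sqrt r$ and define
$$Y_t(Z)=\prod_{l=1}^r\frac{1+\mathrm i\alpha Z_l}{\sqrt{1+\alpha^2}},\qquad Y=\mathrm{Re}\sum_{|k|\le L}\gamma_kY_{t_k}.$$
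Both $Y_t(Z)$ and $e^{\mathrm itG}$ have unit $L^2$ norm. Their inner product is $\nu^r$, where
$$\nu=\frac{\mathbf E[e^{-\mathrm i\alpha Z_1}(1+\mathrm i\alpha Z_1)]}{\sqrt{1+\alpha^2}},\qquad|\nu|\le1.$$
For real $u$, we have $|e^{-\mathrm iu}(1+\mathrm iu)-1-u^2/2|\le|u|^3/3$. So $|1-\nu|=O(|\alpha|^3)$, and
$$\|Y_t(Z)-e^{\mathrm itG}\|_2^2\le2r|1-\nu|=O(|t|^3/\sqrt r).$$
Summing over $k$ gives $\|Y(Z)-\tilde\varphi(G)\|_2=O(\epsilon^{-4}\cdot\epsilon^{-9/2}\cdot\epsilon^{10})=O(\epsilon)$. This proves item 1.

For item 2, let $\delta=\epsilon^5/r$. Each factor of $Y_t(Z)$ has $L^p$ norm at most $1$, and changes by at most $\delta$ in $L^p$ when $Z_l$ is replaced by $Z'_l$. Expanding the product and using independence,
$$\|Y_t(Z')-Y_t(Z)\|_p\le(1+\delta)^r-1\le2\epsilon^5.$$
Summing over the $O(\epsilon^{-4})$ frequencies proves item 2. ∎

#### E.2 Proof of Theorem 1.2

Take $f,P,H$ from Theorem 1.1 with $p=1$, and let $N$ be the number of variables. On the $2N$ variables $(x_{l,1},x_{l,2})_{l\in[N]}$, define
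$$f_{\sigma,s}(x)=f(s_1x_{1,\sigma_1},\dots,s_Nx_{N,\sigma_N}),\qquad\sigma\in\{1,2\}^N,\ s\in\{\pm1\}^N.$$
Define $P_{\sigma,s}$ and $H_{\sigma,s}$ in the same way, and let $\mathcal C=\{f_{\sigma,s}\}$. This class is a single orbit under swaps and sign changes, so a uniform $(\sigma,s)$ gives a uniform element of $\mathcal C$.

Since $\mu$ is symmetric, $\|f_{\sigma,s}-P_{\sigma,s}\|_1\le D^{-c}$. Item 1 follows from the guarantee for $L^1$ regression stated in Section 1.

For item 2, let $\phi\in L^2$ have unit norm and write $x_{T,\sigma}=\prod_{l\in T}x_{l,\sigma_l}$. For fixed $T$, these monomials range over $2^{|T|}$ orthonormal functions. Averaging over $s$ and then applying Bessel's inequality gives
$$\mathbf E_{\sigma,s}\langle\phi,H_{\sigma,s}\rangle^2=\sum_T\hat H(T)^2\,\mathbf E_\sigma\langle\phi,x_{T,\sigma}\rangle^2\le\sum_T\hat H(T)^22^{-|T|}\le4\cdot2^{-D^{1+c}}.$$
Let $\Pi_V$ be the orthogonal projection onto $V$. Summing over an orthonormal basis of $V$, we obtain
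$$\mathbf E_{\sigma,s}\|\Pi_Vf_{\sigma,s}\|_2^2\le2D^{-2c}+8\dim(V)\,2^{-D^{1+c}}=O(D^{-2c}).\qquad∎$$

#### E.3 Proof of Theorem 1.3

Take $f,P$ from Theorem 1.1 and let $K=D^{1+c}$. We use the rotation argument of Maurey and Pisier [Pis86]. Let $x,x'$ be independent standard Gaussian vectors, and set $x_t=x\cos t+x'\sin t$. The vectors $x_t$ and $\frac d{dt}x_t$ are independent standard Gaussians. Hence
$$\mathbf E|P(x_t)-P(x)|\le t\,\|\nabla P\|_1.$$
Set $t=2/\sqrt K$. The weight of $f$ on degrees at most $K$ is at most $D^{-2c}$, so
$$\mathbf E[f(x)f(x_t)]\le D^{-2c}+(\cos t)^K\le D^{-2c}+e^{-2}.$$
As $f$ is Boolean, $\mathbf E|f(x)-f(x_t)|=1-\mathbf E[f(x)f(x_t)]$. For large $D$, it follows that
$$\mathbf E|P(x_t)-P(x)|\ge1-e^{-2}-D^{-2c}-2D^{-c}\ge\tfrac12.$$
Therefore $\|\nabla P\|_p\ge\|\nabla P\|_1\ge\sqrt K/4$. Since $\|P\|_p\le2$, the theorem follows. ∎
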